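# Factorial Roughening of the Hamiltonian Spatio-Temporal Model, with a Transition at the Third Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumder, Banerjee and Bhattacharya construct a spatio-temporal process by running a leap-frog scheme, at every site, in one common Gaussian process potential. The process is mean square differentiable in space at each time. In this article we ask how large its spatial derivative becomes. For the squared exponential potential, and for Matérn potentials with $\nu>5/2$, the $p$th absolute moment of the derivative after $n$ steps is $(n!)^{\gamma(p)}e^{O(n)}$, where $\gamma(p)=\max\{p/3,(p-1)/2\}$. In particular, the variance of the derivative grows like $(n!)^{2/3}$ and the mean length of the contour lines like $(n!)^{1/3}$. The exponent does not depend on the kernel, the damping, the step size or the dimension of the response. We also obtain a cubic tail law for the derivative, and the tail of its growth rate given the potential. For the underlying scalar differential equations the transition occurs at $p=1$ instead, and the logarithm of each higher moment is asymptotic to an explicit multiple of $t^{4/3}$.

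## 1 Introduction

The local behaviour of a smooth random field is largely described by its derivative. The variance of the derivative gives the curvature of the variogram at the origin, and its first absolute moment gives the mean length of the contour lines. In a purely spatial model these quantities are chosen by the modeller. In a dynamic model they are produced by the evolution, and have to be computed.

Mazumder, Banerjee and Bhattacharya (2022), henceforth MBB, proposed a dynamic model in which the observed and latent fields are the position and momentum of a modified Hamiltonian system. The potential is a Gaussian process, drawn once and used at all sites and times. MBB study the continuity and differentiability of the fields at a fixed time. Bhattacharya (2026) considers the scheme with vector-valued positions and studies its mean square convergence on bounded time intervals. Neither work addresses the growth of the derivative in time.

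Much more is known about compositions of *independent* Gaussian processes. Duvenaud et al. (2014) observed that the derivative is then a product of independent Gaussian factors, so that its moments grow or decay exponentially. Dunlop et al. (2018) showed that the composition collapses to a constant when the length scale is large, and Kozdoba and Mannor (2026) found the sharp threshold for this collapse. Iterating a *single* sample path is known to give different trajectories; see Hewing et al. (2019) and Ridderbusch et al. (2022), who study simulation and prediction.

For one fixed map, the exponential growth rates of the moments of the derivative are the generalized Lyapunov exponents of Benzi et al. (1985). They are related to entropy through the work of Yomdin (1987) and Kozlovski (1998), and Xu, Scaffidi and Cao (2020) showed that a single saddle can dominate them. It is also familiar from the parabolic Anderson model that rare static environments can produce super-exponential moments (Gärtner and Molchanov, 1990).

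We know of no result that gives the order of these moments for the iterates of one Gaussian map. We determine that order for the model of MBB. Bounding each factor in the chain rule by its supremum gives $(n!)^{p/2}$, and the true order is smaller for every $p$. Above $p=3$ it is produced by one steep feature of the potential. Below $p=3$, a range that includes the variance, it is produced by a row of about $n^{1/3}$ features acting together.

The upper bound uses the subdivision of curves introduced by Yomdin (1987) and Gromov (1987). The usual count of the pieces loses a power of the Lipschitz constant at each step, which here would change the exponent. We avoid this loss by weighting the pieces in a way that matches the Cameron–Martin norm of the potential. The lower bound follows the anti-integrable construction of orbits of Aubry and Abramovici (1990).

Section 2 describes the model and states the results, and Section 3 concludes. Appendix A collects preliminaries. The proofs for the leap-frog model are in Appendix B, and the proof for the differential equations is in Appendix C.

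## 2 The model and the growth of its spatial derivative

### 2.1 The leap-frog model and the assumptions

Let $S\subset\mathbb R^2$ be a compact rectangle and let $\delta>0$ be the step size. At each site $s\in S$, the observed field $y_n=Y(s,n\delta)$ and the latent field $x_n=X(s,n\delta)$ take values in $\mathbb R^d$ and satisfy

$$
\begin{aligned}
y_{n+1}&=\beta y_n+\delta M_s^{-1}\Big(\alpha x_n-\frac{\delta}{2}\nabla V(y_n)\Big),\\
x_{n+1}&=\alpha^2x_n-\frac{\delta}{2}\big\{\alpha\nabla V(y_n)+\nabla V(y_{n+1})\big\}.
\end{aligned}\tag{1}
$$

MBB take $d=1$ and $|\alpha|,|\beta|<1$. We allow any $d\ge1$ and any $\alpha,\beta\in(-1,1]\setminus\{0\}$, which includes the classical leap-frog scheme $\alpha=\beta=1$. We make the following assumptions.

**A1.** The $2d$ coordinates of $Y(\cdot,0)$ and $X(\cdot,0)$ are centered stationary Gaussian fields, independent of each other and of $V$. They have $C^1$ paths, and their directional derivatives have positive variances.

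**A2.** The potential $V$ is a centered stationary Gaussian process on $\mathbb R^d$. Its spectral density $\varrho$ is bounded away from zero near the origin, and $\varrho(\omega)\le C(1+|\omega|)^{-d-2\nu}$ for some $\nu>2$.

**A3.** The mass $M_s$ is a positive Lipschitz function on $S$.

**Remark 1.** The squared exponential kernel satisfies A2 for every $\nu$, and the Matérn kernel satisfies it with its own smoothness parameter. The initial fields and the mass used by MBB satisfy A1 and A3.

Fix a unit vector in $\mathbb R^2$ and an interior site $s$ at which the mass is differentiable. Write $\partial$ for the derivative at $s$ in that direction, and put

$$D_n=\partial\, Y(s,n\delta),\qquad \gamma(p)=\max\Big\{\frac p3,\ \frac{p-1}2\Big\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on $p$, but not on $n$, the site or the direction.

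### 2.2 Moments, tails and contour lines

The upper bounds rest on an elementary lemma about curves. Let $q\ge2$ and $\theta=1/q$, and let $[\,\cdot\,]_{\theta,I}$ denote the $\theta$-Hölder seminorm on a set $I$. For a $C^1$ curve $w$ and an interval $I$, define

$$\|w\|_I=\max\Big\{|I|\sup_I|w'|,\ |I|^{1+\theta}[w']_{\theta,I}\Big\}.$$

This quantity is invariant under affine changes of parameter and is increasing in $I$.

**Lemma 2.1.** *Let $w:[0,1]\to\mathbb R^d$ satisfy $\|w\|_{[0,1]}\le H$, where $H\ge1$. Then $[0,1]$ can be cut into finitely many intervals $I$ with $\|w\|_I\le1$ in such a way that, for every unit coordinate cube $Q$,*

$$\sum_I|I|^{-q}\le CH^{q+1},\qquad \sum_{I:\,w(I)\cap Q\ne\emptyset}|I|^{-q}\le CH^q .$$

*Here $C$ depends only on $q$ and $d$.*

The main result is the following.

**Theorem 2.1.** *Assume A1–A3 and let $p>0$. Then, for all $n\ge1$,*

$$E|D_n|^p\ge c^n(n!)^{\gamma(p)}.$$

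*If $\nu>5/2$, or if $p>1+1/(\nu-2)$, then also*

$$E|D_n|^p\le C^n(n!)^{\gamma(p)}.$$

Thus $E|D_n|^2=(n!)^{2/3}e^{O(n)}$ in the model of MBB, however strong the damping and however long the length scale of the potential. For $\nu=5/2$, Jensen's inequality applied to the moments just above the third gives $E|D_n|^p=(n!)^{\gamma(p)+o(1)}$ for every $p$.

**Remark 2.** The exponent has a simple explanation, which Lemma B.2 makes precise. A row of $L$ oscillations of the potential, of amplitude $a\gtrsim L$, has probability about $e^{-CLa^2}$. A fraction about $(L/a)^n$ of the orbits stays in the row for $n$ steps, and their derivatives are about $a^n$. We therefore maximize $La^{p-1}$ subject to $La^2\asymp n$. The optimum is $L\asymp a\asymp n^{1/3}$ when $p<3$, and $L\asymp1$, $a\asymp n^{1/2}$ when $p>3$.

**Remark 3.** If an independent copy of $V$ is used at each time, differentiating (1) shows that every moment of $D_n$ is at most $C^n$. The factorial growth is therefore caused by the reuse of the potential. In particular, beyond the first step one may not condition on $y_k$ and treat $\nabla^2V(y_k)$ as having its unconditional law.

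The intermediate values of $L$ appear in the distribution of $D_n$.

**Theorem 2.2.** *Assume A1–A3 with $\nu>5/2$. For $n\ge2$ and $(n!)^{1/3}\le u\le(n!)^{1/2}$,*

$$c^n\,\frac{n!}{u^3}\le P(|D_n|\ge u)\le C^n\,\frac{n!}{u^3}.$$

**Corollary 2.1.** *Under the same assumptions, let $d=1$ and let $\mathcal L_n(u)$ be the length of the contour $\{s\in S:Y(s,n\delta)=u\}$. Then*

$$E\int_{\mathbb R}\mathcal L_n(u)\,du=(n!)^{1/3}e^{O(n)}.$$

In the damped model, each individual potential produces at most exponential growth. The next result describes the distribution of the rate

$$\Lambda_p=\limsup_{n\to\infty}\big\{E(|D_n|^p\mid V)\big\}^{1/n}.$$

**Theorem 2.3.** *Assume A1–A3 with $\nu>5/2$, and let $|\alpha|,|\beta|<1$ and $p>0$. Then $\Lambda_p$ is almost surely finite, and for all large $\lambda$,*

$$\exp\{-C\lambda^{1/\gamma(p)}\}\le P(\Lambda_p\ge\lambda)\le\exp\{-c\lambda^{1/\gamma(p)}\}.$$

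### 2.3 Connection to the modified Hamiltonian equations

MBB obtain (1) by discretizing the scalar equations

$$\frac{dY}{dt}=\beta^*Y+M_s^{-1}X,\qquad \frac{dX}{dt}=\alpha^*X-V'(Y).\tag{2}$$

Let $D(t)=\partial\,Y(s,t)$ for the solution of (2), and let $\lambda_4=\operatorname{var}V''(0)$.

**Theorem 2.4.** *Assume A1–A3 with $d=1$, and let $\alpha^*,\beta^*\le0$. Then $E|D(t)|\le Ct^Ce^{|\alpha^*+\beta^*|t}$ for $t\ge1$. For every $p>1$,*

$$\lim_{t\to\infty}t^{-4/3}\log E|D(t)|^p=\frac34\Big(\frac{\lambda_4}{2M_s^2}\Big)^{1/3}(p-1)^{4/3}.$$

For the kernel $\sigma^2e^{-\eta_3h^2}$ of MBB, $\lambda_4=12\sigma^2\eta_3^2$. The power $4/3$ comes from balancing a growth rate $\sqrt a$ against a Gaussian cost $a^2$. A similar balance governs the wave equation with static noise (Balan, Chen and Chen, 2022).

**Remark 4.** For $\nu>5/2$ and fixed $\delta$, the logarithm of the $p$th moment in the leap-frog model is of order $t\log t$, where $t=n\delta$. At large times the scheme therefore has much larger moments than the differential equations when $p\le1$, and much smaller moments when $p>1$.

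## 3 Summary and conclusion

The Hamiltonian spatio-temporal model is smooth at every time, but the moments of its spatial derivative grow factorially, with a change of regime at the third moment. The growth comes from rare potentials. Consequently, at large times the curvature of the prior covariance says little about the smoothness of a typical realization. Since the constants $c$ can be small, the factorial term may dominate only after many steps.

Some cases remain open. For $2<\nu<5/2$ and $p<1+1/(\nu-2)$, we have not shown that the lower bound has the correct exponent. We have also not treated the non-invertible case $\alpha\beta=0$, or identified the factors $e^{O(n)}$.

## Appendix A. Preliminaries

### A.1 The size of the potential

Regard $V$ as a Gaussian element of $C^2(\mathbb R^d)$ with the topology of locally uniform convergence. Its Cameron–Martin space $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=c_d\int|\hat g|^2/\varrho$, and the unit ball $\mathcal K$ of $\mathcal H$ is compact in $C^2(\mathbb R^d)$. We use three standard facts.

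* **(G1)** If $\mathcal B$ is closed and $P(V\in\mathcal B)\ge1/2$, then $P(V\notin\mathcal B+r\mathcal K)\le e^{-r^2/2}$ (Borell, 1975).
* **(G2)** If $\mathcal C$ is a symmetric Borel set and $g\in\mathcal H$, then $P(V\in g+\mathcal C)\ge e^{-\|g\|_{\mathcal H}^2/2}P(V\in\mathcal C)$. This follows from the Cameron–Martin formula and Jensen's inequality.
* **(G3)** The probability that $V$ lies in a finite intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).

Fix $0<\theta<\min(1,\nu-2)$. For $j\in\mathbb Z^d$, call $j+[0,1)^d$ the $j$th *cell*. Put $Q_j=j+[-1,2]^d$ and

$$|U|_j=\sup_{Q_j}|\nabla U|+\sup_{Q_j}\|\nabla^2U\|+[\nabla^2U]_{\theta,Q_j}.$$

**Lemma A.1.** *There is a measurable functional $N\ge1$ satisfying $N(U+g)\le N(U)+\|g\|_{\mathcal H}$ and $P(N(V)>r)\le e^{-r^2/2}$ for $r\ge1$. Almost surely, with $N=N(V)$, we can write $V=\xi+g$, where*

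$$|\xi|_j\le C\sqrt{\log(3+|j|)},\qquad \|g\|_{\mathcal H}\le N,\qquad \sum_j|g|_j^2\le CN^2 .$$

*Proof.* By A2 and Kolmogorov's criterion, $|V|_0$ is almost surely finite. By Fernique's theorem it has a Gaussian tail. Stationarity and a union bound show that, for large $C$, the closed set

$$\mathcal B=\{U:|U|_j\le C\sqrt{\log(3+|j|)}\text{ for all }j\}$$

has probability at least $1/2$. Let $N(U)=\inf\{r\ge1:U\in\mathcal B+r\mathcal K\}$. A finite infimum is attained because $\mathcal K$ is compact. The first property is immediate, and the tail bound is (G1).

Finally, Sobolev embedding, the bounded overlap of the cubes $Q_j$, and A2 give

$$\sum_j|g|_j^2\le C\sum_j\|g\|^2_{H^{\nu+d/2}(Q_j)}\le C\|g\|^2_{H^{\nu+d/2}(\mathbb R^d)}\le C\|g\|_{\mathcal H}^2.\qquad\square$$

In particular,

$$|\nabla V(y)|+\|\nabla^2V(y)\|\le C\big(N+\sqrt{\log(3+|y|)}\big).\tag{3}$$

### A.2 Derivation of a second-order recursion

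Put $w_k=\alpha x_k-\frac\delta2\nabla V(y_k)$. By (1), $y_{k+1}-\beta y_k=\delta w_k/M_s$ and $w_k=\alpha^2w_{k-1}-\frac\delta2(1+\alpha)\nabla V(y_k)$. Hence, for $k\ge1$,

$$y_{k+1}-\beta y_k=\alpha^2(y_k-\beta y_{k-1})-\kappa\nabla V(y_k),\qquad \kappa=\frac{(1+\alpha)\delta^2}{2M_s}>0.\tag{4}$$

Let $A=\alpha^2+\beta$, $b=\alpha^2\beta$ and $z_k=(y_k,y_{k-1})$. Then $z_{k+1}=F(z_k)$, where

$$F(u,v)=(f(u)-bv,\ u),\qquad f(u)=Au-\kappa\nabla V(u).$$

A prime on a map denotes its Jacobian matrix. Differentiating in $s$ gives, for $1\le m\le n$,

$$\partial z_n=(F^{n-m})'(z_m)\,\partial z_m-\partial\kappa\sum_{k=m+1}^n(F^{n-k})'(z_k)\,(\nabla V(y_{k-1}),0).\tag{5}$$

Write $\zeta=(y_0,x_0)$ and $\Omega_\ell=\{\ell-1\le|\zeta|<\ell\}$ for integers $\ell\ge1$. A stationary scalar field is uncorrelated with its derivative at the same point. By A1, therefore, $V$, $\zeta$ and $\partial\zeta$ are independent. The map $\zeta\mapsto z_k$ is a diffeomorphism whose Jacobian determinant has the constant modulus $|\alpha\delta/M_s|^d|b|^{d(k-1)}$. Hence

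$$P(z_k\in dz,\ \Omega_\ell\mid V)\le C^ke^{-c\ell^2}dz.\tag{6}$$

By (3) and (4), $\bar y=\max_{k\le n}|y_k|$ satisfies $\bar y\le Cn^2(|\zeta|+N+\sqrt{\bar y})$. It follows that

$$\max_{k\le n}|z_k|\le Cn^4(|\zeta|+N).\tag{7}$$

If $|\alpha|,|\beta|<1$, the linear part of $F$ has eigenvalues $\alpha^2$ and $\beta$, and is a contraction in a suitable norm. Also $|\nabla V(y)|\le\varepsilon|y|+C_\varepsilon N$ for every $\varepsilon>0$. Thus, for some $\vartheta<1$,

$$|z_k|\le C(\vartheta^k|\zeta|+N).\tag{8}$$

For fixed $n$, (3), (5) and (7) bound the Lipschitz constant of $s\mapsto y_n$ by a polynomial in $N$ and $\|\zeta\|_{C^1(S)}$. By dominated convergence, $D_n$ is also the derivative in mean square.

## Appendix B. Proofs of the results for the leap-frog model

### B.1 Proof of Lemma 2.1

Take the maximal dyadic intervals $I$ with $\|w\|_I\le1$. Every interval of length at most $1/H$ satisfies this inequality, so the chosen intervals have length at least $1/(2H)$. Therefore $\sum|I|^{-q}\le(2H)^{q+1}\sum|I|$, which is the first bound.

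Suppose $I\ne[0,1]$, and let $\hat I$ be its dyadic parent. For every $t\in I$,

$$1<\|w\|_{\hat I}\le|\hat I|\,|w'(t)|+H|\hat I|^{1+\theta}.$$

Hence $|I|^{-1}\le C(|w'(t)|+H^{1/(1+\theta)})$, and this is also true for $I=[0,1]$. Since $(q+1)/(1+\theta)=q$,

$$|I|^{-q}\le C\int_I\big(H^q+|w'|^{q+1}\big)\,dt.$$

If $w(I)$ meets $Q$, then on $I$ each coordinate $v$ of $w$ stays in an interval $J$ of length $3$ determined by $Q$. By the area formula,

$$\int_0^1\mathbf 1\{v(t)\in J\}\,|v'(t)|^{q+1}dt=\int_J\ \sum_{t:\,v(t)=z}|v'(t)|^q\,dz.$$

Let $t_1<\dots<t_k$ be any solutions of $v(t)=z$. By Rolle's theorem, $v'$ vanishes somewhere between $t_i$ and $t_{i+1}$. Since $\theta q=1$, this gives $|v'(t_i)|^q\le H^q(t_{i+1}-t_i)$ for $i<k$. Also $|v'(t_k)|^q\le H^q$. The sum under the last integral is therefore at most $2H^q$. Adding over the coordinates proves the second bound. $\square$

### B.2 An upper bound for a given potential

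**Lemma B.1.** *Let $q\ge2$ and suppose that $\theta=1/q<\nu-2$. For $R\ge3$ and $n\ge0$, let $T$ be the set of $z$ such that $|F^k(z)|\le R$ for $0\le k\le n$. Then*

$$\int_T\|(F^n)'(z)\|^{q+1}dz\le R^{2d}\{C(N+\log R)\}^{q(n+1)}.$$

*Proof.* Put $\bar N=N+\log R$ and

$$h_j=1+\sup_{Q_j}\|f'\|+[f']_{\theta,Q_j}.$$

By Lemma A.1, the cells meeting the ball of radius $R$ satisfy $h_j\le K+g_j$, where $K=C\sqrt{\log R}$, $g_j\ge0$ and $\sum g_j^2\le CN^2$. In particular, $h_j\le C\bar N$ for these cells.

Let $\sigma:[0,1]\to\mathbb R^{2d}$ be an affine parametrization of a unit segment. Put $(u_k,v_k)=F^k\circ\sigma$, and suppose that $T_\sigma=\sigma^{-1}(T)$ is nonempty. For $0\le k\le n$, we construct a finite family $\mathcal P_k$ of intervals covering $T_\sigma$. Each $I\in\mathcal P_k$ will meet $T_\sigma$ and satisfy

$$\|u_k\|_I\le1,\qquad\|v_k\|_I\le1.$$

For each such interval, choose a point of $I\cap T_\sigma$ and let $j(I)$ be the cell containing its image under $u_k$. This cell meets the ball of radius $R$, and $u_k(I)\subset Q_{j(I)}$.

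Start with $\mathcal P_0=\{[0,1]\}$. Given $I\in\mathcal P_k$, put $H=h_{j(I)}$. The identity $u_{k+1}'=f'(u_k)u_k'-bv_k'$ gives $\|u_{k+1}\|_I\le H$. Subdivide $I$ by applying Lemma 2.1 to $u_{k+1}$, and keep the pieces $I'$ that meet $T_\sigma$. Since $v_{k+1}=u_k$, these pieces have the required properties.

Use the first bound of Lemma 2.1 for the term $K$, and the second bound, cell by cell, for the terms $g_j$. This gives

$$\sum_{I'}\Big(\frac{|I|}{|I'|}\Big)^qh_{j(I')}^q\le C\Big(K^qH^{q+1}+H^q\sum_jg_j^q\Big)\le C\bar N^qH^q.$$

The last inequality uses $q\ge2$ twice: $\sum g_j^q\le(\sum g_j^2)^{q/2}$, and $K^qH\le C\bar N^{q/2+1}\le C\bar N^q$.

The sums $W_k=\sum_{I\in\mathcal P_k}|I|^{-q}h_{j(I)}^q$ thus satisfy $W_0\le C\bar N^q$ and $W_{k+1}\le C\bar N^qW_k$. Consequently,

$$\int_{T_\sigma}|(F^n\circ\sigma)'|^{q+1}dt\le C\sum_{I\in\mathcal P_n}|I|^{-q}\le CW_n\le(C\bar N)^{q(n+1)}.$$

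Apply this to unit segments in each of the $2d$ coordinate directions, and integrate over $[-R,R]^{2d}$ by Fubini's theorem. $\square$

### B.3 Potentials that produce a large derivative

**Lemma B.2.** *There is a constant $a_0$ with the following property. For every integer $L\ge1$ and every $a\ge a_0L$, there is an event determined by $V$, of probability at least $e^{-CLa^2}$, on which*

$$P\big(|D_n|\ge c^na^{n-1}\mid V\big)\ge e^{-Ca^2}(cL/a)^n\quad\text{for all }n\ge1.$$

*The constants do not depend on $a$ or $L$.*

*Proof.* Write $y=(u,w)\in\mathbb R\times\mathbb R^{d-1}$. If $d=1$, omit $w$ and take $\chi=1$ below.

*Step 1: the potential.* Choose $\omega_0>0$ such that $\varrho\ge c$ on $[-2\omega_0,2\omega_0]^d$. Choose a real Schwartz function $\psi$ on $\mathbb R$, with Fourier support in $[-\omega_0,\omega_0]$, such that

$$1\le\psi\le2\ \text{ on }[-2\pi/\omega_0,2\pi/\omega_0],\qquad|\psi'|\le\omega_0/100,\qquad|\psi''|\le\omega_0^2/100.$$

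A sufficiently large dilation of a band-limited function with value $3/2$ at the origin will do.

Choose also a real Schwartz function $\chi$ on $\mathbb R^{d-1}$, with Fourier support in $[-\omega_0,\omega_0]^{d-1}$, such that $\chi(w)=1+O(|w|^4)$. To obtain one, take such a band-limited function that is nonzero at the origin and multiply it by the cubic Taylor polynomial of its reciprocal.

For a constant $B\ge1$ to be fixed, and $a\ge B$, put

$$\phi(u)=-\psi(u/L)\cos\omega_0u,\qquad g(u,w)=\chi(w)\Big\{a\phi(u)+\frac B2\psi(u/L)|w|^2\Big\}.$$

The Fourier support of $g$ lies in $[-2\omega_0,2\omega_0]^d$, so $\|g\|_{\mathcal H}^2\le C\|g\|_{L^2}^2\le CLa^2$.

Let $r=a^{-1/2}$. For $0\le k<L$, define the disjoint boxes

$$\Pi_k=J_k\times[-r,r]^{d-1},\qquad J_k=\{u:|\omega_0u-2\pi k|\le\pi/3\}.$$

On $J_k$ we have $\phi''\ge c$. Moreover, $\phi'\le-c$ at the left endpoint of $J_k$ and $\phi'\ge c$ at the right endpoint.

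Let $\Theta=[-\pi/\omega_0,2\pi L/\omega_0]\times[-1,1]^{d-1}$. Let $\mathcal C$ be the set of $\xi$ such that $\|\nabla^2\xi\|\le C_0$ on $\Theta$, and $|\nabla\xi|\le r$ at every point $(ir,0)\in\Theta$ with $i\in\mathbb Z$. Here $C_0$ is chosen so that $\|\nabla^2V\|\le C_0$ on a given unit cube with probability at least $1/2$. By (G3),

$$P(V\in\mathcal C)\ge2^{-CL}(cr^d)^{CL/r}\ge e^{-CLa^2}.$$

By (G2), the event $\{V\in g+\mathcal C\}$ has probability at least $e^{-CLa^2}$. We work on this event from now on.

On the boxes we have $|\nabla(V-g)|\le Cr$. Since $ar^2=1$ and $Br^2\le1$, it follows that on the boxes

$$
\begin{gathered}
\frac{\partial V}{\partial u}=a\phi'(u)+O(1),\qquad\nabla_wV=B\psi(u/L)w+O(r),\\
\nabla^2V=a\phi''(u)e_1e_1^T+O(B).
\end{gathered}\tag{9}
$$

The implied constants do not depend on $a$, $L$ or $B$.

*Step 2: every itinerary occurs.* Fix $y_0,y_n\in\Pi_0$ and indices $k_1,\dots,k_{n-1}$. On $\Pi_{k_1}\times\dots\times\Pi_{k_{n-1}}$, consider the functions

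$$\Psi_i=\kappa\nabla V(y_i)+y_{i+1}-Ay_i+by_{i-1},\qquad1\le i<n.$$

The linear terms contribute at most $CL$ to the first coordinate and at most $4r$ to each other coordinate. Fix $B$ large, and then $a_0\ge B$ large. By (9), each coordinate of $\Psi_i$ is then positive on the face where the corresponding coordinate of $y_i$ is largest, and negative on the opposite face.

By the Poincaré–Miranda theorem, a continuous map of a box with these signs has a zero. A zero is a solution of (4) with the prescribed endpoints and itinerary.

*Step 3: the measure of these orbits.* Keep $y_0$ fixed. Let $G$ be the set of $y_1$ whose orbit has the given itinerary and ends with $y_n\in\Pi_0$. By Step 2, the map $y_1\mapsto y_n$ sends $G$ onto $\Pi_0$.

By (9), along such an orbit $F'$ is the sum of a bounded matrix and a rank-one matrix of norm at most $Ca$. All its singular values except the largest are therefore bounded, so it expands $d$-dimensional volumes by at most $Ca$. Hence $|\det(\partial y_n/\partial y_1)|\le(Ca)^{n-1}$ on $G$. The area formula gives $|G|\ge|\Pi_0|(Ca)^{1-n}$.

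The $L^{n-1}$ itineraries give disjoint sets. The resulting pairs $(y_0,y_1)$ therefore have total measure at least $|\Pi_0|^2(cL/a)^{n-1}$. For these pairs, (1) and (9) give $|\zeta|\le Ca$, so their density given $V$ is at least $e^{-Ca^2}$. Since $|\Pi_0|^2\ge ca^{1-d}$, their conditional probability is at least $e^{-Ca^2}(cL/a)^n$.

*Step 4: expansion.* Along such an orbit let $\eta_i=(\partial y_i/\partial y_1)e_1$, so that $\eta_0=0$ and $\eta_1=e_1$. Denote first coordinates by a superscript. By (4) and (9),

$$\eta_{i+1}=-\kappa a\phi''(y_i^1)\,\eta_i^1e_1+O(|\eta_i|+|\eta_{i-1}|).$$

For large $a_0$, induction gives $|\eta_i|+|\eta_{i-1}|\le2|\eta_i^1|$ and $|\eta_{i+1}^1|\ge ca|\eta_i^1|$. Thus $|\eta_n^1|\ge(ca)^{n-1}$.

Finally, $D_n^1$ is an affine function of the Gaussian variable $\partial x_0^1$, with slope $\alpha\delta\eta_n^1/M_s$. That variable is independent of $V$, $\zeta$ and the other coordinates of $\partial\zeta$. Given these, $|D_n|\ge c|\eta_n^1|$ with probability at least $1/2$. $\square$

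### B.4 Proof of Theorem 2.1

Lemma B.2 gives

$$E|D_n|^p\ge c^ne^{-CLa^2}a^{p(n-1)}(L/a)^n.$$

For $p\le3$, take $L=\lceil n^{1/3}\rceil$ and $a=a_0L$. For $p\ge3$, take $L=1$ and $a=a_0\sqrt n$. The lower bound follows because $n!\le n^n\le e^nn!$.

For the upper bound, first suppose that $q=p-1\ge2$ and $1/q<\nu-2$. Let $R\ge3$ be a function of $V$, $\ell$ and $n$ such that $|z_i|\le R$ on $\Omega_\ell$ for $k\le i\le n$. By (6) and Lemma B.1,

$$E\big[\|(F^{n-k})'(z_k)\|^p\,\mathbf 1_{\Omega_\ell}\mid V\big]\le C^ne^{-c\ell^2}R^{2d}(N+\log R)^{qn}.\tag{10}$$

By (7), we may take $R=Cn^4(N+\ell)$ for every $k$. On $\Omega_\ell$ we then have $|\nabla V(y_k)|\le CR$ and $|\partial z_1|\le CR(1+|\partial\zeta|)$. Use (5) with $m=1$, the independence of $\partial\zeta$, and the bound $N+\log R\le C(N+\ell+\sqrt n)$. This gives

$$E|D_n|^p\le C^n\sum_{\ell\ge1}e^{-c\ell^2}E\big(N+\ell+\sqrt n\big)^{qn+2d+p}\le C^nn^{qn/2},$$

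where the last step uses the Gaussian tail of $N$. This is the required bound.

If $\nu\le5/2$, this argument covers every $p>1+1/(\nu-2)$. If $\nu>5/2$, it covers every $p\ge3$. In particular $E|D_n|^3\le C^nn!$, and Jensen's inequality gives the result for $p<3$. $\square$

### B.5 Proofs of Theorem 2.2 and Corollary 2.1

The upper bound in Theorem 2.2 is Markov's inequality for the third moment.

For the lower bound, put $\lambda=u^{1/n}$, so that $(n/e)^{1/3}\le\lambda\le\sqrt n$. Take $L=\lceil n/\lambda^2\rceil$ and $a=a_1\lambda$, where $a_1$ is a large constant. Then $L\le2n/\lambda^2\le2e\lambda$, so $a\ge a_0L$ and $La^2\le Cn$. Also $c^na^{n-1}\ge\lambda^n$ for all $n\ge2$ if $a_1$ is large enough. Lemma B.2 now gives

$$P(|D_n|\ge u)\ge c^n(n/\lambda^3)^n\ge c^nn!/u^3.$$

For the corollary, $s\mapsto Y(s,n\delta)$ is Lipschitz, so the coarea formula gives

$$\int\mathcal L_n(u)\,du=\int_S|\nabla_sY(s,n\delta)|\,ds.$$

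The mass is differentiable at almost every site. Apply Theorem 2.1 with $p=1$, whose constants are uniform over these sites. $\square$

### B.6 Proof of Theorem 2.3

On the event of Lemma B.2 we have $\Lambda_p\ge cLa^{p-1}$. For $p\le3$, take $a=a_0L$ and $L=\lceil C\lambda^{1/p}\rceil$. For $p\ge3$, take $L=1$ and $a=C\lambda^{1/(p-1)}$. In both cases $\Lambda_p\ge\lambda$ and $La^2\le C\lambda^{1/\gamma(p)}$, which proves the lower bound.

For the upper bound, let $p=q+1\ge3$. On $\Omega_\ell$, use (5) with $m=\min\{n,\lceil C\log2\ell\rceil\}$. By (3) and (8),

$$|\partial z_m|\le(1+|\partial\zeta|)\{C(N+\ell)\}^m.$$

If $m=n$, use this bound directly, with $P(\Omega_\ell)\le Ce^{-c\ell^2}$. If $m<n$, then (8) gives $|z_k|\le CN$ for $k\ge m$, so (10) applies with $R=CN$. Therefore

$$E(|D_n|^p\mid V)\le(CN)^{qn+2d+p}\sum_{\ell\ge1}e^{-c\ell^2}\{C(N+\ell)\}^{C\log2\ell}.$$

The series converges and does not depend on $n$, so $\Lambda_p\le CN^{p-1}$. For $p<3$, Jensen's inequality gives $\Lambda_p\le\Lambda_3^{p/3}$. Thus $\Lambda_p\le CN^{2\gamma(p)}$ for every $p$, and the tail bound of Lemma A.1 completes the proof. $\square$

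## Appendix C. Proof of Theorem 2.4

Put $m=1/M_s$ and $\mu=-\alpha^*-\beta^*\ge0$. Let $\Phi_t$ be the flow of the vector field

$$G(y,x)=(\beta^*y+mx,\ \alpha^*x-V'(y)),$$

and let $z(t)=\Phi_t(\zeta)$. The flow exists for all times by (3), and its Jacobian determinant is $e^{-\mu t}$. With $U(y)=V'(y)+\alpha^*\beta^*y/m$, we have

$$\ddot y+\mu\dot y=-mU(y),\qquad G_2=\alpha^*G_1/m-U(y).\tag{11}$$

Suppose that $|V''|\le a$ on an interval, where $a\ge1$. Let $\eta=(\eta_1,\eta_2)$ be a solution of the variational equation along an orbit whose position stays in that interval, or the difference of two such orbits. Then $Q=a\eta_1^2+m\eta_2^2$ satisfies $\dot Q\le4am|\eta_1\eta_2|\le2\sqrt{ma}\,Q$. Hence

$$|\eta(t)|\le C\sqrt a\,e^{t\sqrt{ma}}\,|\eta(0)|.\tag{12}$$

The constant in the theorem arises from the identity

$$\max_{a\ge0}\Big\{(p-1)t\sqrt{ma}-\frac{a^2}{2\lambda_4}\Big\}=\frac34\Big(\frac{\lambda_4m^2}2\Big)^{1/3}(p-1)^{4/3}t^{4/3}.\tag{13}$$

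### C.1 The upper bounds

Let $t\ge1$. For integers $r,\ell\ge1$, put $\Omega_{r,\ell}=\{r\le N<r+1\}\cap\Omega_\ell$. As in (7), on this event the orbit stays, up to time $t$, in the ball $B_R$ of radius $R=Ct^4(r+\ell)$.

On this ball $|G|+\|G'\|\le C_1R$. Since $|g''|\le\sqrt{\lambda_4}\|g\|_{\mathcal H}$ for $g\in\mathcal H$, Lemma A.1 also gives

$$|V''|\le a:=\sqrt{\lambda_4}\,r+C\sqrt{\log R}$$

there. By variation of constants,

$$|D(t)|\le CR(1+|\partial\zeta|)\,J,\qquad J=\|\Phi_t'(\zeta)\|+\int_0^t\|\Phi_{t-u}'(z(u))\|\,du.\tag{14}$$

*Step 1: a pointwise bound.* Put $\varepsilon=e^{-C_1Rt}$ and $\Gamma=(|G|^2+\varepsilon^4)^{-1}$. We claim that, if the orbit of $z$ stays in $B_R$ up to a time $u\le t$, then

$$\|\Phi_u'(z)\|\le CR^3\Big\{\Gamma(z)+\Gamma(\Phi_uz)+\int_0^u\Gamma(\Phi_vz)\,dv\Big\}.\tag{15}$$

By Gronwall's inequality, $\Phi_v'(z)$ and its inverse have norm at most $1/\varepsilon$ for $v\le u$. This proves (15) when $|G(z)|\le\varepsilon$.

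Suppose instead that $|G(z)|>\varepsilon$. The vector $G(\Phi_vz)$ solves the variational equation, so $|G|\ge\varepsilon^2$ and $|G|^{-2}\le2\Gamma$ along the orbit. Let $\eta$ be any solution of that equation with $|\eta(0)|=1$. Write $\eta=\tau G+\eta^\perp$, with $\eta^\perp$ orthogonal to $G$. Liouville's formula gives

$$|G|\,|\eta^\perp|=|\det(G,\eta)|\le|G(z)|.$$

Differentiating $\tau=\langle\eta,G\rangle/|G|^2$ gives

$$|\dot\tau|=\frac{|\langle(G'+G'^T)\eta^\perp,G\rangle|}{|G|^2}\le\frac{CR^2}{|G|^2}.$$

Since $|\tau(0)|\le1/|G(z)|$, the claim follows.

*Step 2: averaging $\Gamma$.* By (11), $|G|^2\ge c(G_1^2+U^2)$. Hence

$$\int_{\mathbb R}\Gamma(y,x)\,dx\le \frac{C}{|U(y)|+\varepsilon^2}.$$

Fix $y$ and let $Z$ be the standardized value of $V'(y)$. Gaussian regression gives $V=V^\perp+Zh$, where $\|h\|_{\mathcal H}=1$ and $V^\perp$ is independent of $Z$. Also $U(y)=c(Z-Z_0)$ for a nonrandom $Z_0$.

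Let $\mathcal A=\{N(V^\perp+Z_0h)\ge r-1\}$, which is independent of $Z$. By the Lipschitz property of $N$ in Lemma A.1,

$$\{N\ge r,\ |Z-Z_0|\le1\}\subset\mathcal A,\qquad \mathcal A\cap\{|Z-Z_0|\le2\}\subset\{N\ge r-3\}.$$

On $[Z_0-1,Z_0+1]$ the standard normal density is at most $CP(|Z-Z_0|\le2)$, uniformly in $Z_0$. Splitting according to whether $|Z-Z_0|>1$, we obtain

$$
\begin{aligned}
E\,\frac{\mathbf 1\{N\ge r\}}{|U(y)|+\varepsilon^2}&\le CP(N\ge r)+C\log(1/\varepsilon)\,P(\mathcal A)\,P(|Z-Z_0|\le2)\\
&\le CRt\,P(N\ge r-3).
\end{aligned}\tag{16}
$$

*Step 3: summation.* Given $V$, the law of $z(u)$ on $\Omega_\ell$ has density at most $Ce^{\mu t-c\ell^2}$ for $u\le t$. Combining this with (15) and (16) gives

$$E[J\,\mathbf 1_{\Omega_{r,\ell}}]\le CR^C\exp\{\mu t-c\ell^2-(r-3)_+^2/2\}.$$

By (12), $J\le CR^Ce^{t\sqrt{ma}}$ on $\Omega_{r,\ell}$. Thus (14) gives, for $p\ge1$,

$$E|D(t)|^p\le C\sum_{r,\ell}R^C\exp\big\{\mu t-c\ell^2-(r-3)_+^2/2+(p-1)t\sqrt{ma}\big\}.$$

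For $p=1$ this is the first assertion of the theorem. For $p>1$ and any $\epsilon>0$, Young's inequality gives

$$t\sqrt{ma}\le t\big(m\sqrt{\lambda_4}\,r\big)^{1/2}+Ct(\log R)^{1/4},\qquad t(\log R)^{1/4}\le\epsilon(r^2+\ell^2)+C_\epsilon t^{8/7}.$$

Summing over $r$ and $\ell$, we obtain, for small $\epsilon$,

$$\log E|D(t)|^p\le\max_{r\ge0}\Big\{(p-1)t\big(m\sqrt{\lambda_4}\,r\big)^{1/2}-\big(\tfrac12-C\epsilon\big)r^2\Big\}+C_\epsilon t^{8/7}.$$

Divide by $t^{4/3}$, let $t\to\infty$, and then let $\epsilon\to0$. By (13), this proves the upper bound.

### C.2 The lower bound

Let $k$ be the covariance function of $V$, and put $g=-ak''/\lambda_4$. Since $k''=\operatorname{cov}(V(\cdot),V''(0))$, we have

$$\|g\|_{\mathcal H}^2=a^2/\lambda_4,\qquad g'(0)=0,\qquad g''(0)=-a.$$

Fix $0<\epsilon<1/2$; constants may now depend on $\epsilon$. Choose $h>0$ such that $|k^{(4)}/\lambda_4-1|\le\epsilon/2$ on $[-3h,3h]$. By (G2), with probability at least $\frac12e^{-a^2/(2\lambda_4)}$, the first two derivatives of $V-g$ are bounded by $C$ on this interval. On that event, for large $a$,

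$$(1-\epsilon)a\le-U'\le(1+\epsilon)a,\qquad|V''|\le(1+\epsilon)a\qquad\text{on }[-3h,3h],$$

and $U$ has a zero $y^*\in[-h,h]$. While $w=y-y^*$ lies in $[-2h,2h]$, it satisfies $\ddot w+\mu\dot w=\rho w$, with a time-dependent coefficient $0<\rho\le2ma$.

Fix $w(0)\in(0,1/a)$. We claim that some $\dot w(0)\in[-1,0]$ gives $|w|<h$ at all later times.

At the first time that $|w|=h$ we have $\dot w\ne0$, since otherwise $|w|$ would have a strict local minimum there. The sets $E_\pm$ of initial velocities for which the first exit is at $\pm h$ are therefore open and disjoint. Until the exit, the regions $\{w>0,\dot w\ge0\}$ and $\{w\le0,\dot w<0\}$ are forward invariant. Hence $0\notin E_-$.

If $\dot w(0)=-1$, then $0\le\ddot w\le\mu+2m$ as long as $w\ge0$ and $\dot w\le-1/2$. For large $a$, the orbit therefore enters the second region by time $2/a$, so $-1\notin E_+$. As $[-1,0]$ is connected, it is not covered by $E_+\cup E_-$. This proves the claim.

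By (12), changing the corresponding $x_0$ by at most $ca^{-1/2}e^{-t\sqrt{(1+\epsilon)ma}}$ keeps $|w|\le2h$ up to time $t$. All these initial values lie in a fixed bounded set. Given $V$, their probability is therefore at least

$$ca^{-3/2}e^{-t\sqrt{(1+\epsilon)ma}}.$$

Along these orbits, $\eta=\partial y/\partial x_0$ solves $\ddot\eta+\mu\dot\eta=-mU'(y)\eta$, with $\eta(0)=0$ and $\dot\eta(0)=m$. Comparison for $e^{\mu t/2}\eta$ gives

$$\eta(t)\ge me^{-\mu t/2}\,\frac{\sinh\omega t}{\omega},\qquad\omega=\sqrt{(1-\epsilon)ma}.$$

As in Step 4 of Lemma B.2, $|D(t)|\ge c\eta(t)$ with conditional probability at least $1/2$.

Take $a$ to be the maximizer in (13), which is a constant multiple of $t^{2/3}$. Then

$$\log E|D(t)|^p\ge t\sqrt{ma}\,\big(p\sqrt{1-\epsilon}-\sqrt{1+\epsilon}\big)-\frac{a^2}{2\lambda_4}-O(t).$$

Divide by $t^{4/3}$, let $t\to\infty$, and then let $\epsilon\to0$. $\square$
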